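# Calibrated Fairness for Every Merit Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm is *calibrated fair* if its choices are distributed like those of a decision maker who sees every candidate's realized quality (Liu et al., 2017). We extend this requirement from hiring the single best candidate to arbitrary merit rules, with $k$ independent arms whose distributions are unrestricted. For hiring the best feasible set under any downward-closed constraint, we determine the minimax fairness regret at every horizon, up to a universal constant. It is $O(k\sqrt T)$ even when there are $2^k$ outcomes, and it can pass through a $T^{2/3}$ phase governed by an optimal design problem. For an arbitrary merit rule, we characterize the minimax regret, up to a factor $O(k)$ and an additive $O(k\sqrt T)$, by a quantity that involves one arm at a time. One resampling algorithm attains both bounds. It follows that calibration to stable matching, or to any deterministic, efficient and non-dictatorial voting rule, costs $\Theta(T^{2/3})$.

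## 1 Introduction

An organization fills several positions each year, from a pool with one applicant from each of $k$ groups. It learns an applicant's quality only by hiring that applicant. It also has a rule that says who would deserve the positions if all qualities were visible. The rule might take the best team within a budget, a stable assignment to departments, or the winner of a panel's vote. How faithfully can the organization honor this rule while it learns?

Liu, Radanovic, Dimitrakakis, Mandal and Parkes [15] proposed an answer for one position: select each group with the probability that its applicant is the best. They measured departures from this target by *fairness regret*, and proved a bound of $\tilde O((kT)^{2/3})$ for Bernoulli rewards. Their principle makes sense for any rule, but two obstacles appear. First, the target becomes a distribution over exponentially many outcomes. Second, the rule may depend on candidates whom it rarely hires, so that acting fairly need not produce the data that fairness requires.

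We show that the number of outcomes is irrelevant for the best-team rule, and we quantify the second obstacle for every rule. Throughout we ask for calibration of the whole selected set. This controls each group's chance of being hired, and also the chance of any other event, such as a cohort that excludes several given groups at once.

### 1.1 Our Results

Let $R_T^*$ be the minimax fairness regret over $T$ rounds. For a set $B$ of arms, define

$$h(B)=\min_\nu\sum_{i\in B}\frac1{\nu(i)},\qquad 
\Psi_T(B)=\min_{A\subseteq B}\Big\{|A|\sqrt T+h(B\setminus A)^{1/3}\,T^{2/3}\Big\}. \tag{1}$$

Here $\nu$ ranges over lotteries on feasible sets, and $\nu(i)$ is the probability that the lottery selects arm $i$.

1. **Every downward-closed constraint (Theorem 1).** For the rule that hires the feasible set of greatest total reward,
$$R_T^*=\Theta\big(\min\{T,\Psi_T([k])\}\big),$$
with universal constants. This covers quotas, budgets, matroids, matchings and conflict graphs. For hiring up to $m$ of $k$ candidates it gives
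$$R_T^*=\Theta\big(\min\{T,\ (k^2T^2/m)^{1/3},\ k\sqrt T\}\big).$$

2. **Every merit rule (Theorem 2).** We define a modulus $\omega_T$ by freezing all candidates but one. For every rule, deterministic or randomized,
$$T\omega_T/16\ \le\ R_T^*\ \le\ Ck\,(T\omega_T+\sqrt T),$$
where $C$ is universal. A nonconstant deterministic rule has regret $\Theta(T^{2/3})$ if a losing candidate can change who wins, and $\Theta(\sqrt T)$ otherwise. Randomized rules realize every exponent in between.

3. **One position (Theorem 3).** Every rule that hires one candidate admits regret $O((kT)^{2/3})$. This is tight in both $k$ and $T$ for adding ranks on two criteria.

The algorithm does not need to know $T$, and its guarantee holds round by round. For rules that treat the arms symmetrically, it also meets the smooth fairness constraint of [15], at an additive cost independent of $T$.

### 1.2 Related work

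Joseph et al. [13] introduced fairness to bandits by forbidding a preference for an arm of lower mean. Wang et al. [20] target exposure proportional to a Lipschitz function of the mean, bounded away from zero, and obtain fairness regret of order $\sqrt T$. Chen et al. [7] extend that target to sets. Sharma et al. [18] obtain $\tilde\Theta(T^{2/3})$ for Shapley-value targets when only a team's aggregate reward is observed. In these works on exposure, the target is a vector of $k$ marginals determined by expected rewards. Ours is a joint law that depends on the entire reward distributions.

Singh et al. [19] and Devic et al. [8] develop fairness under uncertain merit for rankings and stable matchings, taking the merit distribution as known. Our target is what the lifting axiom of [8] prescribes when the indicator of every outcome is a protected statistic. Our contribution is the cost of learning it from the selected candidates alone.

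Products of empirical distributions are a standard tool. Cai and Daskalakis [5] use a coordinate-by-coordinate hybrid argument, as does our Lemma 2(b). Guo et al. [11] give sharp sample bounds for finite supports and for strongly monotone objectives. Our Lemma 2(c) bounds the error in the law of the optimizer, for arbitrary supports. It combines the threshold observation behind the isolation lemma [16] with an information bound for subsampling, in the spirit of Blanc [4].

The exponents $1/2$ and $2/3$ are familiar from partial monitoring [3] and feedback graphs [1], where fractional packings also yield lower bounds [6]. Intermediate exponents occur in partial monitoring with infinitely many outcomes [14]. Those results concern losses that are linear in the decision rule, which fairness regret is not. Non-bossiness is due to Satterthwaite and Sonnenschein [17]. The influence of losing candidates on elections is a classical theme [2, 10].

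## 2 The Setting

Arm $i\in[k]$ has an unknown distribution $F_i$ on a space $\mathcal X_i$ of *types*. A type may be a real reward or a vector of evaluations. Types are independent across arms and rounds, and we write $F=\prod_iF_i$. All spaces are standard Borel and all maps are measurable.

A known family $\mathcal S\subseteq2^{[k]}$ lists the feasible sets. Each arm $i$ lies in some feasible set, and we fix one such set $K_i$. In round $t$ the learner chooses a distribution $\pi_t$ on $\mathcal S$, using the history and private randomness. It draws $S_t\sim\pi_t$ and observes the types of the arms in $S_t$.

For a measure $\mu$ on $\mathcal S$, put $\mu(i)=\mu\{S:i\in S\}$. We write $\|\cdot\|$ for half the $\ell_1$ norm and $\delta_S$ for a point mass. Constants are universal unless stated otherwise.

### 2.1 Merit Rules

A *merit rule* is a known map $\phi$ from type profiles to distributions on $\mathcal S$. It is *deterministic* if its values are point masses, which we identify with sets. A *section at $i$* is a map $g=\phi(\cdot,x_{-i})$ obtained by fixing the other types.

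**Definition 1.** A deterministic rule has a *spoiler* if some section at some arm $i$ takes two different values that both omit $i$. It is *non-bossy* if every section at every arm $i$ takes at most one value containing $i$ and at most one value omitting $i$. A finite mixture of non-bossy rules, with fixed weights, is also called non-bossy.

The *best-team rule* has real types and chooses $S\in\mathcal S$ to maximize $\sum_{i\in S}x_i$. Ties are broken by a fixed or uniformly random order on $\mathcal S$. Rewards may be negative, with zero representing a vacancy. This rule is non-bossy, because $x_i$ affects neither the comparison of two sets that contain $i$ nor the comparison of two sets that omit it.

### 2.2 Calibrated Fairness

For a product distribution $H$, let $P_H=\int\phi\,dH$.

**Definition 2.** The *calibrated policy* is $P^*=P_F$, with marginals $p_i=P^*(i)$. The *fairness regret* and its minimax value are

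$$R_{f,T}=\sum_{t=1}^T\mathbb E\|\pi_t-P^*\|,\qquad R_T^*=\inf_{\text{algorithms}}\ \sup_F\ R_{f,T}.$$

When the feasible sets are the singletons and $\phi$ picks the highest reward, this is the fairness regret of [15].

**Example.** Let the arms be applicant–employer pairs, with the employer's score for the applicant as the type. Let $\phi$ be applicant-proposing deferred acceptance, as in [8]. Applicant $a$ prefers employer $u$ to $v$, applicant $b$ prefers $v$ to $u$, and applicant $c$ applies only to $u$. Employer $u$ scores $a$ and $b$ at $2$ and $4$, while $v$ scores them at $4$ and $2$.

If $u$ scores $c$ at $1$, the matching is $\{au,bv\}$. If the score is $3$, then $c$ displaces $a$, who displaces $b$, who displaces $c$, and the matching is $\{av,bu\}$. Thus the arm $cu$ is a spoiler. The calibrated policy depends on its distribution and never observes it.

Section 3 develops the algorithm. Section 4 treats the best-team rule, Section 5 treats arbitrary rules, and Section 6 adds smooth fairness.

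## 3 Resampling

Our algorithm draws one past observation from each arm and applies $\phi$ to the resulting profile. It is a nonparametric counterpart of the stochastic-dominance Thompson sampling of [15].

### 3.1 Accuracy at fixed sample sizes

Let $g$ be a section at $i$, let $G$ be a distribution on $\mathcal X_i$, and put $\bar g=\int g\,dG$. For independent $Z_j\sim G$, define

$$e(n)=e_{g,G}(n)=\mathbb E\Big\|\frac1n\sum_{j=1}^ng(Z_j)-\bar g\Big\|.$$

**Lemma 1.** The function $e(n)$ is nonincreasing, $n\,e(n)$ is nondecreasing, and $e(n)\le4\sqrt{N/n}\,e(N)$ for $n\le N$.

*Proof.* The first two claims follow from Jensen's inequality: a sample mean is the average of its leave-one-out means, and adding an independent centered term cannot decrease an expected norm.

For i.i.d. centered real variables $Y_1,\dots,Y_r$, symmetrization and Khintchine's inequality (with constant $1/\sqrt2$) give

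$$\mathbb E\Big|\sum_jY_j\Big|\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum_jY_j^2\Big)^{1/2}\ge\sqrt{r/8}\ \mathbb E|Y_1|.$$

Apply this in each coordinate to the centered sums of $r=\lfloor N/n\rfloor\ge N/(2n)$ blocks of length $n$. We obtain $Ne(N)\ge rn\,e(rn)\ge\frac14\sqrt{Nn}\,e(n)$. ∎

Now take $n_i\ge1$ independent observations of each arm $i$. Let $\hat F_i$ be their empirical distribution, and let $\hat P=P_{\prod_i\hat F_i}$.

**Lemma 2.**

(a) If all $n_i\ge N$, then for every $\mathcal A\subseteq\mathcal S$ and every convex $\psi$,
$$\mathbb E\,\psi(\hat P(\mathcal A))\le\mathbb E\,\psi\big(\mathrm{Bin}(N,P^*(\mathcal A))/N\big).$$

(b) For every rule,
$$\mathbb E\|\hat P-P^*\|\le\sum_i\mathbb E_{x_{-i}\sim F_{-i}}\ e_{\phi(\cdot,x_{-i}),F_i}(n_i).$$

(c) For a non-bossy rule and every $A\subseteq[k]$,
$$\mathbb E\|\hat P-P^*\|\le\sum_{i\in A}\sqrt{\frac{p_i}{n_i}}+\Big(\frac12\sum_{i\notin A}\frac1{n_i}\Big)^{1/2}.$$

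In particular, $k/\epsilon^2$ observations per arm suffice to learn the law of the best team to expected error $\epsilon$, whatever the feasible family.

*Proof.* (a) This is Hoeffding's averaging argument [12]. Draw $N$ observations without replacement from each arm's sample, line them up into $N$ profiles, and apply the rule independently to each. Unconditionally, the outcomes are i.i.d. with law $P^*$. Given the samples, the fraction that lies in $\mathcal A$ has mean $\hat P(\mathcal A)$. Apply Jensen's inequality.

(b) Replace the factors of $F$ by their empirical versions one at a time. Suppose the step from $H$ to $H'$ replaces $F_i$. Then

$$P_{H'}-P_H=\int\Big[\int\phi(x_i,x_{-i})\,d(\hat F_i-F_i)(x_i)\Big]dH_{-i}(x_{-i}).$$

The random measure $H_{-i}$ is independent of $\hat F_i$ and has mean $F_{-i}$. So the expected norm of this step is at most the $i$-th term of the claimed bound.

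(c) By convexity of the norm and concavity of the square root, we may assume that $\phi$ is deterministic. Let $B=[k]\setminus A$. First replace all the factors in $B$ at once, obtaining a product $H$.

For $i\in B$, let $D_i$ be the sample of arm $i$ and let $\tilde x_i$ be a uniformly chosen entry of it. For $i\in A$, draw $\tilde x_i\sim F_i$ afresh. Then $Y=\phi(\tilde x)$ has law $P^*$, and its conditional law given $D=(D_i)_{i\in B}$ is $P_H$. The variable $W_i=(D_{-i},\tilde x_{-i})$ is independent of $(D_i,\tilde x_i)$. By the chain rule for mutual information,

$$\mathbb E\,\mathrm{KL}(P_H\|P^*)=I(D;Y)=\sum_{i\in B}I(D_i;Y\mid D_{<i})\le\sum_{i\in B}I(D_i;Y,W_i)=\sum_{i\in B}I(D_i;Y\mid W_i).$$

Given $W_i$, non-bossiness makes $Y$ a function of $\tilde x_i$ with at most two values. Let $q$ be the $F_i$-probability of one value, and let $\hat q$ be its frequency in $D_i$. The conditional information is zero if $q\in\{0,1\}$. Otherwise it equals

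$$\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(\hat q)\,\|\,\mathrm{Ber}(q)\big)\le\frac{\mathbb E(\hat q-q)^2}{q(1-q)}=\frac1{n_i}.$$

Pinsker's and Jensen's inequalities now bound $\mathbb E\|P_H-P^*\|$ by the second term in (c).

Next replace the factors in $A$ one at a time, as in (b). A non-bossy section satisfies $e(n)\le\sqrt{\bar g(i)/n}$, and $\bar g(i)$ averages to $p_i$ over $x_{-i}$. This gives the first term. ∎

### 3.2 The algorithm

The algorithm takes an *exploration schedule*, which is a sequence of nonnegative measures $\mu_t$ on $\mathcal S$ with total masses $\gamma_t$. We call the schedule *regular* if:

- **(R1)** $t^{-1/2}\le\gamma_t\le\gamma_s\le6\sqrt{t/s}\,\gamma_t$ for all $s\le t$;
- **(R2)** whenever $\gamma_t\le1$, we have $k\le t$ and $\mu_t(i)\ge t^{-1/2}$ for all $i$.

> **Algorithm 1 (`Fair_RS`).** For $\tau=1,2,4,\dots$, epoch $\tau$ consists of rounds $\tau,\dots,2\tau-1$ and uses a single decision rule $\pi$.
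>
> - If $\tau=1$ or $\gamma_{\tau/2}>1$, use $\pi=\mu_\tau/\gamma_\tau$. (*exploration*)
> - Otherwise use $\pi=\mu_\tau+(1-\gamma_\tau)\hat P_{\tau/2}$. (*resampling*)
>
> At the end of the epoch, form $\hat P_\tau$ from that epoch's observations alone. Give any unobserved arm an arbitrary fixed type.

Sampling from $\hat P_\tau$ takes one evaluation of $\phi$. Since $\pi$ is fixed within an epoch, Lemma 2 applies conditionally on the earlier history and on the sets selected in the epoch.

The next lemma shows that the algorithm observes each arm at least about as often as the calibrated policy would.

**Lemma 3.** Fix a regular schedule and an epoch $\tau$ with $\gamma_\tau\le1/9$. Let $n_i$ count the selections of arm $i$ in this epoch. There is an event $\mathcal E_\tau$, determined by the earlier history and the sets selected in the epoch, such that $\mathbb P(\mathcal E_\tau^c)=O(\tau^{-1/2})$ and, for all $i$,

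$$n_i\ge\frac{\tau\mu_\tau(i)}2\ \text{ on }\mathcal E_\tau,\qquad 
\mathbb E\Big[\frac{\mathbf 1_{\mathcal E_\tau}}{n_i}\Big]\le\frac8{\tau(p_i+\mu_\tau(i))}.$$

*Proof.* We use two facts about $X\sim\mathrm{Bin}(n,q)$: $\mathbb P(X<nq/2)\le e^{-nq/8}$, and $\mathbb E[1/(X+1)]\le1/((n+1)q)$.

By (R1), $\tau\ge81$ and $\gamma_{\tau/2}<1$. So epoch $\tau$ resamples, and in both epochs $s\in\{\tau/2,\tau\}$ we have $\pi(i)\ge\mu_s(i)\ge s^{-1/2}$.

Let $\mathcal E'$ be the event that every arm is selected at least $N=\lceil\sqrt\tau/3\rceil$ times in epoch $\tau/2$. Let $\mathcal E_\tau$ require in addition that $n_i\ge\tau\mu_\tau(i)/2$ for all $i$. Since $k\le\tau$,

$$\mathbb P(\mathcal E_\tau^c)\le2ke^{-\sqrt\tau/12}=O(\tau^{-1/2}).$$

Given the history before epoch $\tau$, the expectation of $\mathbf 1\{n_i\ge1\}/n_i$ is at most $2/(\tau\pi(i))$. This gives $\mu_\tau(i)\,\mathbb E[\mathbf 1_{\mathcal E_\tau}/n_i]\le2/\tau$.

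We also have

$$\pi(i)\ge\tau^{-1/2}+\tfrac89\hat P_{\tau/2}(i)\ge\tfrac13\big(\hat P_{\tau/2}(i)+1/N\big).$$

On $\mathcal E'$, apply Lemma 2(a) to epoch $\tau/2$ with $\psi(u)=1/(u+1/N)$. It gives $p_i\,\mathbb E[\mathbf 1_{\mathcal E'}/\pi(i)]\le3$, and hence $p_i\,\mathbb E[\mathbf 1_{\mathcal E_\tau}/n_i]\le6/\tau$. Add the two bounds. ∎

**Lemma 4.** Suppose the schedule is regular and every epoch with $\gamma_\tau\le1/9$ satisfies

$$\mathbb E\big[\mathbf 1_{\mathcal E_\tau}\|\hat P_\tau-P^*\|\big]=O(\gamma_\tau). \tag{2}$$

Then $\mathbb E\|\pi_t-P^*\|=O(\gamma_t)$ in every round, and $R_{f,T}=O(T\gamma_T)$ for every $T$.

*Proof.* Round 1 is covered by $\gamma_1\ge1$. For $2\tau\le t<4\tau$, (R1) gives $\gamma_\tau\le12\gamma_t$. If $\gamma_\tau>1/9$, the trivial bound of 1 suffices. Otherwise $\|\pi_t-P^*\|\le\gamma_{2\tau}+\|\hat P_\tau-P^*\|$, whose expectation is $O(\gamma_\tau)$ by (2) and Lemma 3. Finally, $\sum_{t\le T}\gamma_t\le6\gamma_T\sum_{t\le T}\sqrt{T/t}\le12T\gamma_T$. ∎

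## 4 Hiring under constraints

A family $\mathcal S$ is *downward closed* if subsets of feasible sets are feasible.

**Theorem 1.** For every feasible family and every non-bossy rule, `Fair_RS` with a suitable schedule has
$$R_{f,T}=O\big(\min\{T,\Psi_T([k])\}\big)\quad\text{for all }T.$$
For the best-team rule on any downward-closed family, $R_T^*=\Theta(\min\{T,\Psi_T([k])\})$.

The minimum in (1) divides the arms in two. The arms in $A$ are learned mainly through calibrated play, and the others through a designed experiment.

Both directions use an optimality condition. Let $\nu$ attain $h(B)$ for a nonempty set $B$. Moving $\nu$ toward $\delta_S$ cannot decrease the objective, so

$$\sum_{i\in S\cap B}\nu(i)^{-2}\le h(B)\qquad\text{for all }S\in\mathcal S. \tag{3}$$

In particular, $\nu(i)\ge h(B)^{-1/2}$ for $i\in B$. Note also that $h(B)\ge|B|$.

*Proof of the upper bound.* For each $t$, let $A$ attain $\Psi_t([k])$. Put $B=[k]\setminus A$ and $h=h(B)$, let $\nu$ attain $h$, and set

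$$\mu_t=t^{-1/2}\sum_{i\in A}\delta_{K_i}+(h/t)^{1/3}\nu .$$

Then $\gamma_t=\Psi_t([k])/t$, and (R1) follows from (1). If $\gamma_t\le1$, then $h\le t$, so $k/t\le(|A|+h)/t\le\gamma_t\le1$. Moreover, $\mu_t(i)\ge(h/t)^{1/3}h^{-1/2}\ge t^{-1/2}$ for $i\in B$, and the same bound is immediate for $i\in A$. Thus (R2) holds.

By Lemma 2(c), Lemma 3 and Jensen's inequality, the left side of (2) is at most

$$|A|\sqrt{8/\tau}+\Big(\frac4\tau\sum_{i\in B}\frac1{\mu_\tau(i)}\Big)^{1/2}\le|A|\sqrt{8/\tau}+2(h/\tau)^{1/3}\le3\gamma_\tau .$$

Apply Lemma 4, together with the trivial bound $R_{f,T}\le T$. ∎

Taking $A=[k]$ throughout gives regret $O(k\sqrt T)$ without solving any design problem.

### 4.1 The lower bound

The hard instances have one usual outcome, which each of many arms occasionally overturns.

**Definition 3.** A set $B$ of arms is a *star* if there are a base profile $x^0$ and alternative types $x_i^1$, for $i\in B$, with the following properties.

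- We have $\phi(x^0)=\delta_{Q_0}$ and $\phi(x_i^1,x^0_{-i})=\delta_{Q_i}$, and these $|B|+1$ sets are distinct.
- Whichever arms of $B$ are switched to their alternative types, an unswitched arm of $B$ is never selected.

The star is *hidden* if no arm of $B$ is selected on any of these profiles.

**Lemma 5.** If $B$ is a star, then $R_T^*\ge c\min\{T,\Psi_T(B)\}$. If it is hidden, then $R_T^*\ge c\min\{T,h(B)^{1/3}T^{2/3}\}$.

*Proof.* **Step 1: choosing the perturbations.** Consider pairs $y,z\in\mathbb R_+^B$ such that

$$\sum_{i\in S\cap B}y_i\le1\ \text{ for all }S\in\mathcal S,\qquad\sum_iz_i\le1 .$$

These pairs form a compact convex set. For a nonempty $B'\subseteq B$ with optimal design $\nu$, take $y_i=1/(h(B')\nu(i)^2)$ and $z_i=1/(h(B')\nu(i))$ on $B'$, and zero elsewhere. This pair is admissible by (3), and

$$\sum_{i\in B'}(y_iz_i)^{1/3}=h(B')^{1/3}. \tag{4}$$

In the hidden case, use this pair with $B'=B$ and put $a_i=(y_iz_i/T)^{1/3}$. Then $T\sum_ia_i=h(B)^{1/3}T^{2/3}$.

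In the general case, put $a_i=\min\{T^{-1/2},(y_iz_i/T)^{1/3}\}$ and choose $y,z$ to maximize $\sum_ia_i$. The function $(y_iz_i)^{1/3}$ is jointly concave, so the minimax theorem gives

$$\sum_ia_i=\min_{\alpha\in[0,1]^B}\max_{y,z}\sum_i\Big[\alpha_iT^{-1/2}+(1-\alpha_i)(y_iz_i/T)^{1/3}\Big]\ge\frac{\Psi_T(B)}{2T}.$$

For the inequality, take $A=\{i:\alpha_i\ge1/2\}$ and use (4) with $B'=B\setminus A$.

In either case, scale $a$ down to have sum 1 if its sum exceeds 1. Discard the arms with $a_i=0$, leaving them at their base types. We now have $Ta_i^3\le y_iz_i$, and in the general case also $Ta_i^2\le1$. It remains to prove that $R_T^*=\Omega(T\sum_ia_i)$.

**Step 2: the instances are separated.** Put $\theta_i=(z_i+a_i)/32$ and $\Delta_i=a_i/64\le\theta_i/2$. In instance $\sigma\in\{\pm1\}^B$, arm $i\in B$ is switched with probability $\theta_i+\sigma_i\Delta_i$. All other arms keep their base types. The switching probabilities sum to at most $1/8$.

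View the calibrated policy as a function of the switching probabilities, on the convex region where they sum to at most $1/8$. Its $i$-th partial derivative is

$$\mathbb E\big[\phi(x_i^1,x_{-i})-\phi(x_i^0,x_{-i})\big].$$

Since $x_{-i}=x^0_{-i}$ with probability at least $7/8$, this derivative is within $1/4$ of $\delta_{Q_i}-\delta_{Q_0}$ in norm. The sets are distinct, so $\|\sum_iu_i(\delta_{Q_i}-\delta_{Q_0})\|\ge\frac12\sum_i|u_i|$ for all real $u_i$. Integrating along a segment gives

$$\|P^*_\sigma-P^*_{\sigma'}\|\ge\frac12\sum_i\Delta_i\mathbf 1\{\sigma_i\ne\sigma'_i\}.$$

Let $\hat\sigma^t$ index a calibrated policy closest to $\pi_t$. By the triangle inequality,

$$\|\pi_t-P_\sigma^*\|\ge\frac14\sum_i\Delta_i\mathbf 1\{\hat\sigma_i^t\ne\sigma_i\}. \tag{5}$$

**Step 3: each arm is either misjudged or oversampled.** Fix an algorithm and draw $\sigma$ uniformly. Let $R$ be the average regret, and let $M_i$ be the expected number of selections of arm $i$. In either direction, the KL divergence between the two possible laws of arm $i$ is at most

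$$\frac{(2\Delta_i)^2}{(\theta_i/2)(7/8)}\le\kappa_i:=\frac{10\Delta_i^2}{\theta_i}.$$

Compare each instance with the one obtained by flipping $\sigma_i$. The chain rule for KL divergence, followed by Pinsker's and Jensen's inequalities, gives

$$\mathbb P(\hat\sigma_i^t\ne\sigma_i)\ge\tfrac12\Big(1-\sqrt{\kappa_iM_i/2}\Big).$$

For arms in $U=\{i:\kappa_iM_i\le1/2\}$ this probability is at least $1/4$. So (5) yields $R\ge T\sum_{i\in U}a_i/1024$.

For $i\notin U$ we have $M_i\ge200\,\theta_i/a_i^2$. On average, the calibrated policy selects $i$ at most $T\theta_i\le\theta_i/a_i^2$ times in the general case, and never in the hidden case. The excess number of selections is therefore at least $199\,\theta_i/a_i^2\ge z_i/a_i^2$.

The function $S\mapsto\sum_{i\in S\cap(B\setminus U)}y_i$ takes values in $[0,1]$. Its means under $\pi_t$ and $P_\sigma^*$ thus differ by at most $\|\pi_t-P_\sigma^*\|$. Summing over rounds and averaging,

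$$R\ge\sum_{i\in B\setminus U}\frac{y_iz_i}{a_i^2}\ge T\sum_{i\in B\setminus U}a_i .$$

Together, the two bounds give $R\ge T\sum_ia_i/1025$. ∎

*Proof of the lower bound in Theorem 1.* Take $x_i^0=-1$ and $x_i^1=1$. The empty set and all singletons are feasible, so $Q_0=\emptyset$ and $Q_i=\{i\}$. An arm with reward $-1$ is never selected, because dropping it is feasible. Hence $[k]$ is a star, and Lemma 5 applies. ∎

**Corollary 1.** For the best team of at most $m$ out of $k$ arms, and for the best team of exactly $m\le k/2$ arms,

$$R_T^*=\Theta\big(\min\{T,\ (k^2T^2/m)^{1/3},\ k\sqrt T\}\big).$$

For maximum-weight matching in $K_{n,n}$, with the edges as arms, $R_T^*=\Theta(\min\{T,\ nT^{2/3},\ n^2\sqrt T\})$.

*Proof.* For matchings, put $k=n^2$ and $m=n$. In all three cases, feasible sets have at most $m$ elements, and some lottery has all marginals equal to $m/k$. By Cauchy–Schwarz, $h(B)\ge|B|^2/m$, with equality for $B=[k]$. The choices $A=\emptyset$ and $A=[k]$ give the upper bound.

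If $|B|\ge k/2$ and $A\subseteq B$, then $|A|\ge k/4$ or $|B\setminus A|\ge k/4$. So any star of size at least $k/2$ gives the lower bound. We have such a star in the downward-closed cases. For teams of exactly $m$, give $m$ arms distinct fixed rewards in $(1,2)$. The remaining arms form a star, with base reward $0$ and alternative reward $3$. ∎

The $T^{2/3}$ phase occupies the range $k^2/m\le T\le k^2m^2$. It is absent when there is only one position.

## 5 Arbitrary merit rules

A learner with average error $w$ over $t$ rounds observes arm $i$ at most $t(w+p_i)$ times in expectation. The following modulus asks whether that many observations support error $w$, when arm $i$ is the only unknown.

**Definition 4.** The *modulus* $\omega_t$ of $\phi$ is the infimum of all $w>0$ such that

$$e_{g,G}\big(\lceil t(w+\bar g(i))\rceil\big)\le w \tag{6}$$

for every arm $i$, every section $g$ at $i$, and every distribution $G$ on $\mathcal X_i$.

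Condition (6) holds for $w=1$, and by Lemma 1 it holds for every $w>\omega_t$.

**Theorem 2.** For every merit rule and every $T$,

$$\frac{T\omega_T}{16}\le R_T^*\le Ck\,(T\omega_T+\sqrt T).$$

`Fair_RS` attains the upper bound for all $T$ simultaneously.

*Proof.* **Lower bound.** Suppose an algorithm has regret at most $R>0$ on every instance. Fix $i$, a section $g=\phi(\cdot,x_{-i})$ and a distribution $G$. Put $n=\lceil R+T\bar g(i)\rceil$.

Construct a random instance as follows. Draw $Z_1,\dots,Z_{4n}$ independently from $G$. Each time arm $i$ is selected, it returns $Z_J$ for a fresh uniform index $J$. The other arms have the constant types $x_{-i}$. Then $P^*=\frac1{4n}\sum_jg(Z_j)$ and $\mathbb E\,p_i=\bar g(i)$. Arm $i$ is therefore selected at most $T\bar g(i)+R\le n$ times in expectation, and at most $2n$ times with probability at least $1/2$.

Condition on the learner's randomness and on the history before round $t$, including the indices drawn. This fixes $\pi_t$. With probability at least $1/2$, the number $u$ of undrawn indices is at least $2n$. The variables $Z_j$ at those indices remain i.i.d. with law $G$. Thus $P^*=v+W$, where $v$ is fixed and

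$$W=\frac1{4n}\sum_{j\text{ undrawn}}\big(g(Z_j)-\bar g\big)$$

is centered. Jensen's inequality gives $\|\pi_t-v\|\le\mathbb E\|\pi_t-P^*\|$ under this conditioning. By the triangle inequality and Lemma 1, when $u\ge2n$,

$$\mathbb E\|\pi_t-P^*\|\ge\tfrac12\,\mathbb E\|W\|=\frac{u\,e(u)}{8n}\ge\frac{e(n)}8 .$$

Removing the conditioning and summing over rounds gives $e(n)\le16R/T$. Since $e$ is nonincreasing, $w=16R/T$ satisfies (6) at horizon $T$. As $i$, $g$ and $G$ were arbitrary, $\omega_T\le16R/T$.

**Upper bound.** Put $\eta_t=\omega_t+t^{-1/2}$ and $\mu_t=\eta_t\sum_i\delta_{K_i}$, so that $\gamma_t=k\eta_t$. Condition (R2) is immediate, and $\omega_t$ is nonincreasing because $e$ is.

To finish checking (R1), let $s\le t$ and let $w$ satisfy (6) at horizon $t$. The integers $n=\lceil s(w+\bar g(i))\rceil$ and $N=\lceil t(w+\bar g(i))\rceil$ satisfy $n\le N\le2(t/s)n$. Lemma 1 gives $e(n)\le6\sqrt{t/s}\,w$. Hence $6\sqrt{t/s}\,w$ satisfies (6) at horizon $s$, and $\omega_s\le6\sqrt{t/s}\,\omega_t$.

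Now fix an epoch $\tau$ with $\gamma_\tau\le1/9$, and write $\eta=\eta_\tau$. For a section $g$ at $i$, with $G=F_i$, let

$$N_g=\lceil\tau(\eta+\bar g(i))\rceil\le2\tau(\eta+\bar g(i)).$$

By (6) and Lemma 1, $e(n)\le\eta\,(1+4\sqrt{N_g/n})$ for every $n\ge1$. The average of $N_g$ over $x_{-i}\sim F_{-i}$ is at most $2\tau(\eta+p_i)$. By Lemma 2(b), Lemma 3 and Jensen's inequality, the left side of (2) is at most

$$\sum_i\eta\left(1+4\sqrt{2\tau(\eta+p_i)\cdot\frac8{\tau(p_i+\eta)}}\right)=17\gamma_\tau .$$

Apply Lemma 4. ∎

The factor $k$ cannot be removed from this comparison. Every non-bossy rule has $\omega_T\le T^{-1/2}$, while Corollary 1 gives regret of order $k\sqrt T$ at long horizons.

**Corollary 2.** A nonconstant deterministic rule has $R_T^*=\Theta(T^{2/3})$ if it has a spoiler, and $R_T^*=\Theta(\sqrt T)$ otherwise. Here the upper constants may depend on $k$ and $|\mathcal S|$.

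*Proof.* Let $q_S$ be the mass that $\bar g$ gives to $S$. We always have $e(n)\le\sum_S\sqrt{q_S/n}\le\sqrt{|\mathcal S|/n}$, so $\omega_T\le(|\mathcal S|/T)^{1/3}$.

Without spoilers, at most one value of $g$ omits $i$, and its estimation error is minus the sum of the others. Then

$$e(n)\le\sum_{S\ni i}\sqrt{q_S/n}\le\sqrt{|\mathcal S|\,\bar g(i)/n},$$

so $\omega_T\le\sqrt{|\mathcal S|/T}$.

Conversely, some section takes two different values. Let $G$ be uniform on two types that produce them. Then $e(1)=1/2$, so $e(n)\ge1/(8\sqrt n)$ by Lemma 1. Condition (6) requires

$$64w^2\big(T(w+\bar g(i))+1\big)\ge1 .$$

This forces $w=\Omega(T^{-1/2})$. For a spoiler we can take $\bar g(i)=0$, which forces $w=\Omega(T^{-1/3})$. Apply Theorem 2. ∎

The stable matching market of Section 2 therefore has regret $\Theta(T^{2/3})$, whereas maximum-weight matching on any fixed graph has regret $O(\sqrt T)$.

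Randomized rules fill the gap between the two exponents. Fix $a\ge2$ and take three arms, of which only the first has a relevant type $x\in[-1,1]$. Select arm 1 with probability $|x|^a/2$, and divide the remainder between arms 2 and 3 in the ratio $(1+x):(1-x)$. Then

$$e(n)=O\big(\sqrt{\mathbb E\,x^2/n}\big)=O\big(\bar g(1)^{1/a}/\sqrt n\big).$$

By Lemma 1, this order is attained when $G$ is uniform on $\{-z,z\}$. The worst case in (6) has $\bar g(1)$ of order $w$. Hence $\omega_T=\Theta(T^{-a/(3a-2)})$ and $R_T^*=\Theta(T^{(2a-2)/(3a-2)})$.

### 5.1 Connection with voting

Suppose the feasible sets are the singletons, and a type in $\mathbb R^d$ lists the scores given by $d$ judges. The *rank-sum rule* gives a candidate one point for each judge and each rival whom that judge scores strictly lower. The highest total wins, with ties going to the lowest index.

**Theorem 3.** Every rule that selects one arm has $R_T^*=O((kT)^{2/3})$. For $k\ge3$, the rank-sum rule with two judges has $R_T^*=\Theta(\min\{T,(kT)^{2/3}\})$.

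*Proof.* Let $\mu_t$ be uniform with total mass $\gamma_t=(k^2/t)^{1/3}$. This schedule is regular, since $\gamma_t\le1$ implies $t\ge k^2$. On $\mathcal E_\tau$, every arm has at least $N=\lceil\tau\gamma_\tau/(2k)\rceil$ observations. Lemma 2(a) with $\psi(u)=|u-p_i|$ bounds the left side of (2) by

$$\tfrac12\sum_i\sqrt{p_i/N}\le\tfrac12\sqrt{k/N}\le\gamma_\tau .$$

Lemma 4 gives the upper bound.

For the lower bound, let $b=\lfloor(k-1)/2\rfloor$. Give each arm $j\le b+1$ the type $(j,-j)$, and give every other arm the base type $(-2k,-2k)$. The first $b+1$ arms tie, so arm 1 wins.

For $j=2,\dots,b+1$, give arm $b+j$ the alternative type $(j-\frac12,-j-\frac12)$. Switching this arm takes one point from each of the first $b+1$ arms except $j$, so arm $j$ wins. Arm $b+j$ never wins, because both judges always score it below arm $j$. These $b$ arms form a hidden star with $h=b^2$. Apply Lemma 5. ∎

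The exponent is a general feature of voting. Call a deterministic rule an *efficient voting rule* if, on profiles without ties, it depends only on the judges' rankings and never selects a candidate whom all judges rank below the same rival. Call it *dictatorial* if one judge's favorite wins on all such profiles.

**Corollary 3.** For fixed $k\ge3$, every non-dictatorial efficient voting rule has $R_T^*=\Theta(T^{2/3})$.

*Proof.* We use Arrow's theorem [2]. It states that, with at least three candidates, a map from profiles of strict rankings to strict rankings copies one fixed judge, provided it respects unanimous comparisons and orders each pair using only the judges' comparisons of that pair.

By Corollary 2, it suffices to show that an efficient voting rule without spoilers is dictatorial. Fix a profile of rankings and a nonempty set $X$ of candidates. Send the candidates outside $X$ to the bottom of every ranking, one at a time in index order, and let $c(X)$ be the resulting winner. By efficiency, $c(X)\in X$. It depends only on the rankings within $X$.

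Suppose $c(X)\in Y\subseteq X$. Starting from the profile for $X$, send the candidates outside $Y$ to the bottom in index order. Each move changes the type of one candidate, who loses both before and after it. Without spoilers the winner never changes, so $c(Y)=c(X)$.

Rank $i$ above $j$ when $c(\{i,j\})=i$. Every triple $X$ has a member $c(X)$ that beats the other two, so this relation is a strict ranking. Its top element is the actual winner $c([k])$. It satisfies both hypotheses of Arrow's theorem, so the rule is dictatorial. ∎

## 6 Smooth fairness

Following Dwork et al. [9], Liu et al. also ask that similar arms be treated similarly. In their terminology, an algorithm is *$(2,\epsilon_2,\delta)$-fair* if, with probability at least $1-\delta$,

$$|\pi_t(i)-\pi_t(j)|\le2\,\mathrm{TV}(F_i,F_j)+\epsilon_2\qquad\text{for all }t,i,j.$$

This requirement is natural for *anonymous* rules, meaning that the arms share a type space, $\mathcal S$ is invariant under permutations, and $\phi$ commutes with permutations.

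**Proposition 1.** Let $\phi$ be anonymous and let $\epsilon_2,\delta\in(0,1)$. The upper bounds of Theorems 1–3 are attained by a $(2,\epsilon_2,\delta)$-fair algorithm, with an additional regret of $O(\epsilon_2^{-4}\log^2(2k/\delta))$.

*Proof.* Average each $\mu_t$ over permutations, so that its marginals are equal. For Theorem 1, first restrict to $A\in\{\emptyset,[k]\}$. This loses only a constant factor, by the computation in Corollary 1 with $m$ the largest feasible size. The averaging then preserves every bound on $\gamma_t$ and $\mu_t(i)$ used above.

Force exploration in all epochs $\tau\le t_0=C\epsilon_2^{-4}\log^2(2k/\delta)$. The proof of Lemma 3 is unchanged for $\tau>t_0$, so this adds $O(t_0)$ regret. Exploration epochs give all arms the same marginal.

If epoch $2\tau$ resamples, then $\gamma_\tau\le1$. So every arm has at least $\sqrt\tau/2$ observations in epoch $\tau$, except with probability $ke^{-\sqrt\tau/8}$. Given such counts, Lemma 2(a) with exponential $\psi$ yields Hoeffding's bound

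$$\mathbb P\big(|\hat P_\tau(i)-p_i|>\epsilon_2/2\big)\le2e^{-\sqrt\tau\,\epsilon_2^2/4}.$$

For large enough $C$, the failure probabilities sum to at most $\delta$ over all arms and all epochs $2\tau>t_0$. Outside these failures, $|\pi_t(i)-\pi_t(j)|\le|p_i-p_j|+\epsilon_2$.

Finally, exchanging $F_i$ and $F_j$ exchanges $p_i$ and $p_j$, and moves $F$ by at most $2\,\mathrm{TV}(F_i,F_j)$ in total variation. Hence $|p_i-p_j|\le2\,\mathrm{TV}(F_i,F_j)$. ∎

## 7 Conclusion

The cost of calibrated fairness is governed by how much a rule depends on the candidates it does not select. The best-team rule can be learned with regret $O(k\sqrt T)$ under any feasibility constraint, and Theorem 1 gives its exact order at every horizon for every downward-closed constraint. Voting and stable matching let losing candidates change the outcome, and they require regret of order $T^{2/3}$.

Two questions remain open. One is to characterize the regret of an arbitrary rule up to a universal constant, which will require a quantity that accounts for several arms at once. The other is to determine how much dependence between candidates these guarantees can tolerate.

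## References

[1] N. Alon, N. Cesa-Bianchi, O. Dekel, T. Koren. Online learning with feedback graphs: Beyond bandits. COLT, 2015.

[2] K. Arrow. *Social Choice and Individual Values*, 2nd ed. Wiley, 1963.

[3] G. Bartók, D. Foster, D. Pál, A. Rakhlin, C. Szepesvári. Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.

[4] G. Blanc. Subsampling suffices for adaptive data analysis. STOC, 2023.

[5] Y. Cai, C. Daskalakis. Learning multi-item auctions with (or without) samples. FOCS, 2017.

[6] H. Chen, Z. Huang, S. Li, C. Zhang. Understanding bandits with graph feedback. NeurIPS, 2021.

[7] Z. Chen, K. Cai, Z. Chen, J. Zhang, J. C. S. Lui. Merit-based fair combinatorial semi-bandit with unrestricted feedback delays. arXiv:2407.15439, 2024.

[8] S. Devic, D. Kempe, V. Sharan, A. Korolova. Fairness in matching under uncertainty. ICML, 2023.

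[9] C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. ITCS, 2012.

[10] B. Dutta, M. Jackson, M. Le Breton. Strategic candidacy and voting procedures. *Econometrica*, 2001.

[11] C. Guo, Z. Huang, Z. G. Tang, X. Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. COLT, 2021.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[13] M. Joseph, M. Kearns, J. Morgenstern, A. Roth. Fairness in learning: Classic and contextual bandits. NIPS, 2016.

[14] T. Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. COLT, 2022.

[15] Y. Liu, G. Radanovic, C. Dimitrakakis, D. Mandal, D. C. Parkes. Calibrated fairness in bandits. FAT-ML, 2017. arXiv:1707.01875.

[16] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

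[17] M. Satterthwaite, H. Sonnenschein. Strategy-proof allocation mechanisms at differentiable points. *Review of Economic Studies*, 1981.

[18] S. Sharma, S. Jain, S. Dhamal. Meritocratic fairness via $K$-Shapley values in budgeted combinatorial bandits with full-bandit feedback. arXiv:2605.00762, 2026.

[19] A. Singh, D. Kempe, T. Joachims. Fairness in ranking under uncertainty. NeurIPS, 2021.

[20] L. Wang, Y. Bai, W. Sun, T. Joachims. Fairness of exposure in stochastic bandits. ICML, 2021.
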